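# An All-or-Nothing Law for Objective Reduction with Noisy Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

Objective reduction replaces the $k$ objectives of a problem by fewer ones while preserving the dominance relation on a set of solutions up to an error $\delta$. We study how far this can go if the new objectives may be arbitrary functions. The original objectives may be arbitrarily correlated, but they must be noisy: given all other values, each value has a probability of at least $\sigma$ of falling into each of four fixed ranges, two low and two high, that are separated by more than $\delta$. Values in $[0,1]$ with independent Gaussian perturbations are an example.

First, we show that for fixed $\sigma$, large $k$, and at most exponentially many solutions, reducibility is governed by the density of the dominance graph. With high probability, polynomial density rules out saving a constant fraction of the objectives, and exponential density rules out saving more than a constant number. Bounded density permits an exact reduction to $O(\log k)$ objectives. Second, we deduce that every noisy distribution has a critical sample size. Exponentially below it, $O(\log k)$ objectives suffice without error; exponentially above it, $k-O(1)$ are necessary even with error $\delta$. Third, we prove that any two inner layers of the $k$-dimensional Boolean lattice at distance $d\ge4\sqrt k$ have order dimension between $k-4k/d$ and $k-\lfloor k/(2d)\rfloor$.

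**Keywords**

Many-objective problems, objective reduction, objective aggregation, order dimension, sharp thresholds.

## 1 Motivation

Brockhoff and Zitzler (2009) gave objective reduction a precise meaning: a smaller objective set may replace the original one if it induces the same dominance relation, up to an additive error $\delta$. Their algorithms search for such a set among the subsets of the given objectives. In their experiments on random objective values, fewer objectives could be omitted as the number of solutions grew. On several test problems, even a large error brought no further reduction.

These observations leave a basic question open. A failure to reduce might be a limitation of the method, since nonlinear combinations are far more expressive than subsets. It might also be a property of the problem. Likewise, a successful reduction might reveal dependencies among the objectives, or merely the fact that few of the solutions dominate one another. Settling this requires lower bounds that hold for *every* choice of new objectives and that survive a large error.

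This paper proves such bounds for noisy objectives (Definition 3), with no restriction on their correlation. The density of the dominance graph is measured by its degeneracy $D$. For a fixed noise level, large $k$, and at most $e^{O(k)}$ solutions, the contributions are:

- A lower bound for all reduction methods. With high probability, $D\ge k^{C(\gamma)}$ forces at least $(1-\gamma)k$ objectives, and $D\ge e^{\varepsilon k}$ forces $k-O(1)$. The bound also tolerates many misjudged solution pairs.
- A construction, valid without noise, that represents dominance exactly with $O(D^32^D\log k)$ objectives.
- An all-or-nothing law for samples from any noisy distribution. Correlation can move the critical sample size. However, an intermediate answer such as $k/2$ can be typical only within a subexponential factor of that size.
- A noise-free consequence: the order dimension of two inner layers of the Boolean lattice at distance $d\ge4\sqrt k$, up to an additive $O(k/d)$.

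Section 2 discusses earlier work, and Section 3 introduces the model and the combinatorial tool. The bounds follow in Section 4 and their applications in Section 5.

## 2 Related Work

### 2.1 Objective Reduction

Deb and Saxena (2006) select objectives by means of their correlations. The dominance-based approach of Brockhoff and Zitzler (2009) was later extended to weighted sums (Brockhoff and Zitzler, 2010). Karzand (2026) characterizes the number of linear scores required in several geometric settings. She shows, for example, that selection is optimal among linear scores if the differences of the objective vectors fill a box. These results concern restricted classes of new objectives.

### 2.2 Order Dimension and Subsampling

With arbitrary new objectives and no error, the minimum number of objectives is the order dimension of Dushnik and Miller (1941). It is hard to approximate in the worst case (Chalermsook et al., 2013). For $k$ independent random objectives, Winkler (1985) showed that it equals $k$ with high probability if $k$ is fixed and the number of solutions grows. Ilienko and Jin (2026) study the number of dominated points when $k$ grows too. The dimension is known to increase with the density for sparse orders with independent comparabilities (Erdős et al., 1991). In our setting, the comparabilities are strongly dependent.

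Dushnik (1950) determined the dimension of the layers $1$ and $t$ of the Boolean lattice for $t\ge2\sqrt k$. Hurlbert et al. (1994) and Füredi (1994) treated further layers near the ends of the lattice; Füredi's exact result covers the layers $s$ and $k-s$ for $s=O(k^{1/3})$. Brightwell et al. (1994) proved the upper bound $O(d^2\log k)$ for layers at distance $d$. To our knowledge, the dimension of two distant layers in the middle of the lattice was known only up to a constant factor.

Three ingredients of our proofs have predecessors.

- Theorem 1 abstracts Dushnik's counting argument so that it can be applied around an arbitrary comparable pair.
- Lemma 1 is a subsampling result for constraint satisfaction in the tradition of Goldreich et al. (1998), Feige and Schechtman (2002), and Barak et al. (2011). We need a version without degree bounds.
- Theorem 3 combines the scrambling orders of Spencer (1971) with a device from oriented graph coloring (cf. Kostochka et al., 1997). The bound $O(D\log m)$ for $m$ solutions that follows from Adiga et al. (2011, 2014) is too weak here, because $\log m$ is of order $k$.

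## 3 Theoretical Foundations

### 3.1 Representations and Dominance Graphs

Let $A$ be a set of $m\ge2$ solutions and $\mathcal F=\{f_1,\dots,f_k\}$ a set of $k\ge2$ objectives to be minimized. We write $[k]=\{1,\dots,k\}$. For a nonempty set $\mathcal G$ of real functions on $A$, the notation $a\preceq_{\mathcal G}b$ means that $g(a)\le g(b)$ for all $g\in\mathcal G$. Throughout, $\delta\ge0$.

DEFINITION 1: *An objective set $\mathcal G$* misjudges *the pair $(a,b)$ if*

- *$a\preceq_{\mathcal F}b$ but not $a\preceq_{\mathcal G}b$, or*
- *$a\preceq_{\mathcal G}b$ although $f_i(a)>f_i(b)+\delta$ for some $i$.*

*The smallest size of an objective set that misjudges no pair is denoted by $r_\delta(A)$.*

A subset of $\mathcal F$ misjudges no pair exactly if it is $\delta$-nonconflicting with $\mathcal F$ in the sense of Brockhoff and Zitzler (2009). Definition 1 also admits weighted sums, nonlinear aggregations, and functions tailored to $A$. Clearly $r_\delta(A)\le r_0(A)\le k$, and removing solutions cannot increase $r_\delta$.

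**Example 1** Suppose that all objectives take values in $\{0,1\}$. Choose a nonempty $U\subset[k]$ and split the other indices into nonempty groups $H_i$, $i\in U$. Let $\mathcal G$ consist of the $k-|U|$ objectives $2f_h+f_i$ with $h\in H_i$. Then $a\preceq_{\mathcal F}b$ implies $a\preceq_{\mathcal G}b$. Conversely, if $a\preceq_{\mathcal G}b$ but not $a\preceq_{\mathcal F}b$, then

$$f_h(a)\le f_h(b)\ \text{ for all } h\notin U,\qquad f_h(a)<f_h(b)\ \text{ for all } h \text{ in some group } H_i. \tag{1}$$

If no pair satisfies (1), we have therefore saved $|U|$ objectives, possibly without any of them being redundant.

DEFINITION 2: *The* dominance graph *joins two distinct solutions if they are comparable under $\preceq_{\mathcal F}$. The* degeneracy *of a graph is the largest minimum degree of its subgraphs. The degeneracy of the dominance graph is denoted by $D(A)$, and that of the graph of pairs misjudged by $\mathcal G$ is denoted by $D_{\mathcal G}$.*

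A graph has degeneracy at most $d$ if and only if its vertices can be ordered such that each has at most $d$ later neighbors. In that case, any $n$ vertices span at most $dn$ edges. Repeatedly deleting a vertex of minimum degree computes $D(A)$ in time $O(k\cdot m^2)$.

### 3.2 Noisy Objectives

A dense dominance graph alone does not prevent reduction, as $k$ identical objectives show. The following assumption excludes such exact dependencies. It is a variant of the finite energy condition from percolation theory (Newman and Schulman, 1981).

DEFINITION 3: *Random objective values are called* $(\sigma,\delta)$-noisy *if their joint distribution is a mixture of distributions with the following properties.*

1. *The objective vectors of different solutions are independent.*
2. *The value $f_i(a)$ lies in a finite set $V_{a,i}$. Given the other objective values of $a$, each element of $V_{a,i}$ has probability at least $\sigma$.*
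3. *For each $i$, there are numbers $\alpha_i\le\alpha_i'$ and $\beta_i'\le\beta_i$ with $\beta_i'-\alpha_i'>\delta$ such that every $V_{a,i}$ meets each of the intervals*
$$(-\infty,\alpha_i],\qquad[\alpha_i,\alpha_i'],\qquad[\beta_i',\beta_i],\qquad[\beta_i,\infty).$$

Note that $\sigma\le1/2$. Admitting mixtures lets the definition cover continuous distributions.

**Example 2** The following models are noisy, with $\sigma$ independent of $k$ and $m$.

(a) Take *arbitrary* vectors in $[0,1]^k$ and add independent Gaussian noise of fixed variance to every entry. Any fixed $\delta$ is admissible. Cut the real line at $-1$, $0$, $\delta+1$, and $\delta+2$. Each entry can be generated by drawing one candidate from each of the five intervals, according to the conditional distribution, and then choosing an interval. Given the candidates, Definition 3 is satisfied.

(b) Draw the vectors independently from a density on $[0,1]^k$ that changes by at most a fixed factor $\kappa$ when one coordinate changes. Any fixed $\delta<1$ is admissible. Cut $[0,1]$ into $q>4/(1-\delta)$ equal cells and condition on the position of each entry within its cell. This gives $\sigma=1/(\kappa q)$.

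(c) Draw the vectors independently from a distribution on $\{0,1\}^k$ in which each bit, given the others, takes either value with probability at least $\sigma$. Any $\delta<1$ is admissible, with $\alpha_i=\alpha_i'=0$ and $\beta_i=\beta_i'=1$.

### 3.3 Probes

Our lower bounds start from a solution pair in which the first solution weakly dominates the second. We reverse the pair in one objective $i$ and widen its gap in a small set $W$ of other objectives. Some new objective must detect the reversal. However, no new objective can detect two reversals if each of them occurs where the other pair has been widened. The next definition isolates this structure.

DEFINITION 4: *Let $w\ge1$ be an integer. A* probe *at $i\in[k]$ is a pair $(i,W)$ with $W\subseteq[k]\setminus\{i\}$ and $|W|\le w$. Families $S_1,\dots,S_r$ of probes form a* probe cover *if every probe lies in one of them, and no family contains two probes $(i,W)$ and $(i',W')$ with $i'\in W$ and $i\in W'$.*

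THEOREM 1: *Let $S_1,\dots,S_r$ be a probe cover, and let $n_i$ be the number of families that contain a probe at $i$. Then*

*(i) $\sum_i n_i\ge(k-r)(w+1)$;*

*(ii) $r>k-u$ for every integer $1\le u\le k$ with $u+\lfloor k/u\rfloor-2\le w$.*

PROOF: Say that $S_j$ *owns* $i$ if, for every $i'\ne i$, it contains a probe $(i,W)$ with $i'\in W$. A family owns at most one index, so at least $k-r$ indices are not owned. For each such index $i$ and each $j$, choose an index $b_j(i)\ne i$ that lies in no $W$ with $(i,W)\in S_j$.

(i) Let $i$ be not owned, and let $W$ consist of the $b_j(i)$ for those $j$ for which $S_j$ contains a probe at $i$. Then $(i,W)$ lies in no family, so it is not a probe. Hence $n_i\ge|W|>w$.

(ii) Suppose that $r\le k-u$, and take a set $U$ of $u$ indices that are not owned. For each $j$, there is at most one $i\in U$ such that $S_j$ contains a probe $(i,W)$ with $W\supseteq U\setminus\{i\}$. Some $i\in U$ therefore has this property for at most $\lfloor r/u\rfloor\le\lfloor k/u\rfloor-1$ values of $j$. Adding the corresponding indices $b_j(i)$ to $U\setminus\{i\}$ gives a probe at $i$ that lies in no family, a contradiction. □

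## 4 Bounding the Number of Objectives

### 4.1 Dense Dominance Graphs

The main result states that any substantial reduction of noisy objectives misjudges a graph almost as dense as the dominance graph itself.

THEOREM 2: *Let the objective values be $(\sigma,\delta)$-noisy, and put*

$$Q_w=2^{21}\,k^8\,\sigma^{-3}\,\ln^4(m/\sigma)\left(\frac{ek}{\sigma w}\right)^{3w}.$$

*With probability at least $1-m^{-k}$, the following holds for all integers $1\le w\le k$. Every objective set $\mathcal G$ with $|\mathcal G|\le k-4k/(\sigma^2w)$ satisfies*

$$D(A)<(D_{\mathcal G}+1)\,Q_w.$$

*In particular, $D(A)\ge Q_w$ implies $r_\delta(A)>k-4k/(\sigma^2w)$.*

The proof is given in Appendix A. Its main difficulty is that $A$ need not contain the modified pairs that Theorem 1 requires. We therefore regard $A$ as a random sample from the set of all values that the noise *could* have produced. A good reduction of the sample is turned into an almost correct reduction on a dense part of this larger set, where all probes are available. The noise then bounds the average of $\sum_i n_i$ from above, in conflict with Theorem 1(i).

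COROLLARY 1: *For all $\sigma,\gamma,\varepsilon>0$, there is a constant $C$ with the following property. If $k$ is sufficiently large, $m\le e^{k^2}$, and the objective values are $(\sigma,\delta)$-noisy, then with probability at least $1-m^{-k}$,*

$$D(A)\ge k^C\ \Longrightarrow\ r_\delta(A)\ge(1-\gamma)k,\qquad D(A)\ge e^{\varepsilon k}\ \Longrightarrow\ r_\delta(A)\ge k-C.$$

PROOF: For the first implication, take $w=\lceil4/(\sigma^2\gamma)\rceil$, so that $Q_w$ is polynomial in $k$. For the second, take $w=\lfloor\eta k\rfloor$, where $\eta\in(0,1)$ satisfies $3\eta\ln(e/(\sigma\eta))\le\varepsilon/2$. For large $k$, we then have $Q_w\le e^{\varepsilon k}$ and $4k/(\sigma^2w)\le8/(\sigma^2\eta)$. □

The bound $k-C$ cannot be replaced by $k$, even for $\delta=0$.

**Example 3** Let $k=2n+2$, let $m=\lfloor(3/2)^k\rfloor$, and let all objective values be independent fair bits. The number of ordered pairs $a\preceq_{\mathcal F}b$ with $a\ne b$ has mean $m(m-1)(3/4)^k$ and variance $O(m^2(3/4)^k+m^3(5/8)^k)$. By Chebyshev's inequality, $D(A)=\Omega((9/8)^k)$ with high probability. Now apply Example 1 with two groups of size $n$. The expected number of pairs of distinct solutions that satisfy (1) is at most $2m^2(3/16)^n=O((243/256)^n)$. Thus $r_0(A)\le k-2$ with high probability.

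### 4.2 Sparse Dominance Graphs

In the opposite direction, no assumption on the objectives is needed.

THEOREM 3: *If $D(A)\le d$ for an integer $d\ge1$, then $r_0(A)=O\big(d^3\,2^d\ln(2\lceil\log_2m\rceil)\big)$.*

PROOF: We first recall a construction of Spencer (1971). Name the solutions by distinct bit strings of length $n=\lceil\log_2m\rceil$. Each mask $z\in\{0,1\}^n$ defines a ranking $\pi:A\to[m]$, obtained by adding $z$ to all names modulo 2 and sorting lexicographically.

To rank a given solution above at most $d$ given others, it suffices to prescribe the mask in at most $d$ positions. We may extend each prescription to exactly $\min\{d,n\}$ positions, which leaves at most $(2n)^d$ prescriptions. By a union bound, $R=\lceil d\,2^d\ln(2n)\rceil$ random masks meet all of them with positive probability. Fix $R$ such rankings.

Next, order the solutions so that each has at most $d$ later neighbors in the dominance graph, and direct all edges forward. From any solution, directed paths of length one or two reach at most $d+d^2$ others. Coloring greedily from the last solution backward with $c=d^2+d+1$ colors, we can give the two ends of each such path different colors. Let $A_1,\dots,A_c$ be the color classes. They contain no edges. Moreover, if a solution has an out-neighbor in $A_p$, it has no in-neighbor in $A_p$, and hence at most $d$ neighbors in $A_p$.

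With $\max\emptyset=0$, define for all colors $p,q$ and all $R$ rankings $\pi$

$$g_{p,\pi}(x)=\max\{\pi(y):y\in A_p,\ y\preceq_{\mathcal F}x\},\qquad g'_{p,\pi}(x)=-\max\{\pi(y):y\in A_p,\ x\preceq_{\mathcal F}y\}.$$

Let $g''_{p,q}(x)=1$ if $y\preceq_{\mathcal F}x$ for some $y\in A_p$ that has no out-neighbor in $A_q$, and let $g''_{p,q}(x)=0$ otherwise. All these $2cR+c^2$ functions are nondecreasing with respect to $\preceq_{\mathcal F}$.

Now let $a\in A_p$ and $b\in A_q$ with $a\not\preceq_{\mathcal F}b$. We show that one of the functions is larger at $a$ than at $b$.

- Suppose that $p=q$ or that $b$ has an out-neighbor in $A_p$. Then at most $d$ members of $A_p$ weakly dominate $b$, and $a$ is not among them. If $\pi$ ranks $a$ above them, then $g_{p,\pi}(a)>g_{p,\pi}(b)$.
- Suppose that $a$ has an out-neighbor in $A_q$. Then $a$ weakly dominates at most $d$ members of $A_q$, and $b$ is not among them. If $\pi$ ranks $b$ above them, then $g'_{q,\pi}(a)>g'_{q,\pi}(b)$.
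- Otherwise, $g''_{p,q}(a)=1$. An edge between $b$ and a member of $A_p$ without out-neighbors in $A_q$ could have neither direction, so $g''_{p,q}(b)=0$. □

For $m\le e^{k^2}$, bounded degeneracy thus gives $O(\log k)$ objectives, and degeneracy at most $\frac12\log_2k$ gives $k^{1/2+o(1)}$.

## 5 Applications

### 5.1 Reduction Based on a Sample

Objective reduction is usually carried out on a sample of the search space. Combining the two bounds shows how its outcome depends on the sample size.

THEOREM 4: *For all $\sigma,\varepsilon>0$, there are constants $C$ and $k_0$ with the following property. Let $k\ge k_0$, and let $P$ be a distribution on $\mathbb R^k$ whose independent samples of every size are $(\sigma,\delta)$-noisy. Then there is a number $m^\ast$, depending only on $P$, such that a sample $A$ of size $m$ satisfies, with probability at least $1-2/k$,*

$$r_0(A)\le C\ln k\quad\text{if } m\le m^\ast e^{-\varepsilon k},\qquad\qquad r_\delta(A)\ge k-C\quad\text{if } m\ge m^\ast e^{\varepsilon k}.$$

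PROOF: Let $D_n$ be the degeneracy for a sample of size $n$. Define $m^\ast$ as the least $n$ with $\Pr(D_n\ge k)\ge1/2$.

We first bound $m^\ast$. Take two groups of $\lceil4k\sigma^{-k}\rceil$ solutions and condition on the component of the mixture. A solution $a$ takes the value $\min V_{a,i}$ in all objectives with probability at least $\sigma^k$, and the same holds for $\max V_{a,i}$. By Chebyshev's inequality, with probability at least $1/2$ the first group contains $k$ solutions of the first kind and the second group contains $k$ of the second kind. They span a complete bipartite graph. Hence $m^\ast\le2\lceil4k\sigma^{-k}\rceil=e^{O(k)}$.

Next, for $M\ge kn$, $d\ge0$, and every integer $t\ge1$,

$$\Pr(D_M\le d)\le\Pr(D_n<t)^k+M\,(dkn/M)^t. \tag{2}$$

Indeed, if $D_M\le d$, order the $M$ solutions so that each has at most $d$ later neighbors, and choose $kn$ of them uniformly at random. Except with probability $M(dkn/M)^t$, no solution has $t$ later neighbors among those chosen, and the chosen set has degeneracy below $t$. Unconditionally, the chosen set consists of $k$ independent samples of size $n$. This proves (2).

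For the second claim, apply (2) with $n=m^\ast$, $M=\lceil m^\ast e^{\varepsilon k}\rceil$, $d=e^{\varepsilon k/2}$, and $t=k$. For large $k$, the right-hand side is at most $2^{1-k}$. Corollary 1 now gives the claim for sample size $M$, and thereby for all larger samples.

For the first claim, apply (2) with $n=m$, $M=m^\ast-1$, and $d=k$. The left-hand side exceeds $1/2$. The last term is at most $M(2k^2e^{-\varepsilon k})^t$, which is below $1/4$ for a constant $t=t(\sigma,\varepsilon)$ and large $k$. Thus $\Pr(D_m<t)^k\ge1/4$, and so $\Pr(D_m\ge t)\le2/k$. Theorem 3 completes the proof. □

Consider, for instance, objectives with values in $[0,1]$ that form $k/2$ identical pairs before Gaussian noise of fixed variance is added. One might expect $k/2$ objectives to be the right number once a generous error is allowed. By Theorem 4, for any fixed $\delta$ this can be the typical answer only within a subexponential factor of $m^\ast$.

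### 5.2 Pass/Fail Objectives

Theorem 1 also has consequences without noise. Let each objective record whether a solution fails one of $k$ tests, and identify a solution with its set of failed tests. Let $A_{s,t}$ consist of all subsets of $[k]$ of size $s$ or $t$. For every $\delta<1$, the number $r_\delta(A_{s,t})$ is the order dimension of these two layers of the Boolean lattice.

THEOREM 5: *Let $1\le s<t\le k-1$, $d=t-s$, and $\delta<1$. If $d\ge4\sqrt k$, then*

$$k-\frac{4k}{d}<r_\delta(A_{s,t})\le k-\left\lfloor\frac{k}{2d}\right\rfloor.$$

*Moreover, $r_\delta(A_{s,k-s})\ge k-2$ for all $1\le s\le k/6-2$.*

PROOF: Let $w=\lfloor d/2\rfloor$ and fix a set $Z\subseteq[k]$ of size $s+w$. For each probe $(i,W)$, choose an $s$-set $x[i,W]$ and a $t$-set $y[i,W]$ with

$$i\in x[i,W]\subseteq(Z\setminus W)\cup\{i\},\qquad(Z\cup W)\setminus\{i\}\subseteq y[i,W]\subseteq[k]\setminus\{i\}.$$

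Suppose that $g_1,\dots,g_r$ misjudge no pair. Let $S_j$ contain the probes with $g_j(x[i,W])>g_j(y[i,W])$. Every probe lies in some $S_j$, because $i\in x[i,W]\setminus y[i,W]$. If $i'\in W$ and $i\in W'$, then $x[i,W]\subseteq y[i',W']$ and $x[i',W']\subseteq y[i,W]$. Both probes lying in $S_j$ would give

$$g_j(x[i,W])\le g_j(y[i',W'])<g_j(x[i',W'])\le g_j(y[i,W])<g_j(x[i,W]). \tag{3}$$

The families therefore form a probe cover.

If $d\ge4\sqrt k$, then $u=\lceil4k/d\rceil$ satisfies $u+k/u-2\le4k/d+d/4-1\le d/2-1\le w$. Theorem 1(ii) gives $r\ge k-u+1>k-4k/d$. If $t=k-s$ and $s\le k/6-2$, it applies with $u=3$ and gives $r\ge k-2$.

For the upper bound, let $u=\lfloor k/(2d)\rfloor$; we may assume $u\ge1$. Apply Example 1 with $|U|=u$ and groups of size at least $2d-1$. A pair of sets $(a,b)$ satisfying (1) has $a\setminus b\subseteq U$, and hence $2d-1\le|b\setminus a|\le d+u$. This is impossible, since $u\le d/32$ and $d\ge16$. □

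## 6 Conclusion

For noisy objectives, the possibility of reduction is essentially a question of how many solutions dominate one another. Sufficiently sparse dominance graphs can be represented by very few objectives, whatever the problem. Sufficiently dense ones need almost all objectives, regardless of the aggregation method, the correlations, or a fixed admissible error. A successful reduction on a small sample is therefore no evidence that a larger sample can be reduced.

The results have limits. They concern the dominance relation of the realized values, and they require noise that can exceed $\delta$ in the sense of Definition 3. For fixed $\sigma$, a given pair is comparable with probability at most $2(1-\sigma^2)^k$, so dense graphs typically arise only with exponentially many solutions. The constants are too large for numerical predictions at small $k$. Finally, degeneracies between logarithmic and polynomial in $k$ are not covered. Determining $r_\delta$ in this range remains open.

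## Appendix A Proof of the Lower Bound

THEOREM 2: *For $(\sigma,\delta)$-noisy objective values, with probability at least $1-m^{-k}$, all integers $1\le w\le k$ and all objective sets $\mathcal G$ with $|\mathcal G|\le k-4k/(\sigma^2w)$ satisfy $D(A)<(D_{\mathcal G}+1)Q_w$.*

PROOF: We use Lemma 1 from Appendix B. It suffices to treat one component of the mixture in Definition 3.

Fix $w$ and an integer $0\le d<m$, and put $r=\lfloor k-4k/(\sigma^2w)\rfloor$. We may assume $r\ge1$; note that $r\le k-1$. Let $\mathcal E$ be the event that $D(A)\ge(d+1)Q_w$ and that some $\mathcal G$ with at most $r$ objectives has $D_{\mathcal G}\le d$. Put

$$L=2k\ln(m/\sigma),\qquad T=k(ek/w)^w,\qquad K=\sigma^{-w-1},\qquad\Lambda=51200\,(d+1)\,k\,L^4\,(TK)^3.$$

There are at most $T$ probes, and $Q_w=2^{17}kL^4(TK)^3$. We will show that $\Pr(\mathcal E)\le3e^{-L}$. The theorem then follows by a union bound over $w$ and $d$, since $3km(\sigma/m)^{2k}\le m^{-k}$.

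**States.** A *state* is a pair $u=(a,x)$ with $a\in A$ and $x\in\prod_iV_{a,i}$. Let $\mu(u)$ be the probability that $a$ has objective vector $x$, and let $\Omega$ be the set of all states. Then $|\Omega|\le m\sigma^{-k}$. The realized states form a random set $X$ that contains one state of each solution.

By Definition 3 and the chain rule, for every $J\subseteq[k]$ and every state $u$,

$$\mu(u)\ge\sigma^{|J|}\,\mu\big(\{\text{states of the same solution that agree with } u \text{ outside } J\}\big). \tag{4}$$

In particular, all states have positive measure.

For $Z\subseteq\Omega$, the count $|X\cap Z|$ is a sum of independent indicators with mean $\mu(Z)$. Hence $\mathbb E\,e^{|X\cap Z|}\le e^{2\mu(Z)}$ and $\mathbb E\,e^{-|X\cap Z|}\le e^{-\mu(Z)/2}$. By Markov's inequality, for $y\ge0$,

$$\Pr\big(|X\cap Z|>2\mu(Z)+y\big)\le e^{-y},\qquad\Pr\big(\mu(Z)>2|X\cap Z|+2y\big)\le e^{-y}. \tag{5}$$

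An *arc* is a pair of states $((a,x),(b,y))$ with $a\ne b$ and $x\le y$ componentwise. Two states are *neighbors* if they form an arc in some direction. For $C,C'\subseteq\Omega$, let $e(C,C')$ be the sum of $\mu(u)\mu(v)$ over all arcs $(u,v)\in C\times C'$.

**Step 1: A dense core.** Repeatedly delete a state whose remaining neighbors have measure less than $\Lambda$.

Suppose first that all states get deleted. Order them by the time of deletion. By (5), except with probability $|\Omega|e^{-2L}\le e^{-L}$, every state has at most $2\Lambda+2L$ later neighbors in $X$. Then $D(A)\le2\Lambda+2L<(d+1)Q_w$. So $\Pr(\mathcal E)\le e^{-L}$ in this case.

Otherwise, a nonempty set $C$ remains, and $e(C,C)\ge\Lambda\mu(C)/2$. Split the solutions into two parts, and let $\Omega_0$ and $\Omega_1$ be the corresponding sets of states. Under a uniformly random split, an arc leads from $\Omega_0$ to $\Omega_1$ with probability $1/4$. We can therefore fix a split with $e(C\cap\Omega_0,C\cap\Omega_1)\ge\Lambda\mu(C)/8$.

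Choose $C_0\subseteq\Omega_0$ and $C_1\subseteq\Omega_1$ that maximize

$$e(C_0,C_1)-\tfrac{\Lambda}{16}\big(\mu(C_0)+\mu(C_1)\big),$$

and among all maximizers choose one of largest total measure. The maximum is positive. With $N_0=\mu(C_0)+\mu(C_1)$, we thus have

$$e(C_0,C_1)\ge\Lambda N_0/16. \tag{6}$$

Adding or removing a single state shows that $C_0$ consists exactly of those $u\in\Omega_0$ whose arcs into $C_1$ reach measure at least $\Lambda/16$. The symmetric statement holds for $C_1$. Consequently, $N_0\ge\Lambda/16\ge1$. Furthermore, *$C_0$ is closed under decreasing a coordinate, and $C_1$ is closed under increasing a coordinate.* All choices in this step are independent of $X$.

**Step 2: Probing the core.** For each solution $a$ and each $i$, fix values

$$\mathrm{lo}_{a,i}\in V_{a,i}\cap[\alpha_i,\alpha_i'],\qquad\mathrm{hi}_{a,i}\in V_{a,i}\cap[\beta_i',\beta_i].$$

For a probe $(i,W)$, define modified states as follows.

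- For $u=(a,x)\in C_0$, obtain $u[i,W]$ by setting coordinate $i$ to $\mathrm{hi}_{a,i}$ and every coordinate $h\in W$ to $\min V_{a,h}$.
- For $v=(b,y)\in C_1$, obtain $v[i,W]$ by setting coordinate $i$ to $\mathrm{lo}_{b,i}$ and every coordinate $h\in W$ to $\max V_{b,h}$.

Let $B_0\subseteq\Omega_0$ and $B_1\subseteq\Omega_1$ be the sets of all states obtained in this way. For a fixed probe, (4) has two consequences. The preimage of a state $u'$ has measure at most $K\mu(u')$, and the image of $C_0$ or $C_1$ has at most $K$ times the measure of that set. Hence $\mu(B_0)+\mu(B_1)\le N:=TKN_0$.

**Step 3: From the sample to all states.** Use the label set $\Gamma=[m]^r$. Say that a state $(a,x)\in B_0$ with label $g$ and a state $(b,y)\in B_1$ with label $g'$ are in *error* if

- $x\le y$ but not $g\le g'$, or
- $g\le g'$ although $x_i>y_i+\delta$ for some $i$.

We have $(|\Omega|+1)|\Gamma|\le2(m/\sigma)^k\le e^L$, so Lemma 1 applies. Its conclusions fail with probability at most $3e^{-L}$. Assume that they hold and that $\mathcal E$ occurs; we derive a contradiction.

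Take $\mathcal G$ as in $\mathcal E$, and repeat objectives until there are exactly $r$. Label each realized state by its ranks under these objectives, giving equal values equal ranks. Every error is then a misjudged pair. Since $D_{\mathcal G}\le d$ and $|X\cap(B_0\cup B_1)|\le3LN$, there are at most $3dLN$ errors among the realized states.

Lemma 1 now provides labelings $\varphi:B_0\to\Gamma$ and $\psi:B_1\to\Gamma$ for which the pairs in error have product measure at most

$$768\,dLN+3200\,L^4N\le3200\,(d+1)L^4N.$$

Draw an arc $(u,v)\in C_0\times C_1$ with probability $\mu(u)\mu(v)/e(C_0,C_1)$. Call it *good* if none of the pairs $(u[i,W],v[i',W'])$ is in error under $\varphi$ and $\psi$. There are at most $T^2$ pairs of probes. By the bound on preimages and by (6),

$$\Pr\big((u,v)\text{ is not good}\big)\le T^2K^2\cdot\frac{3200\,(d+1)L^4\,TKN_0}{\Lambda N_0/16}=\frac1k. \tag{7}$$

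**Step 4: Counting.** For an arc $(u,v)=((a,x),(b,y))$ in $C_0\times C_1$ and $j\in[r]$, let $S_j$ be the family of probes with

$$\varphi_j(u[i,W])>\psi_j(v[i,W]).$$

Let $n_i(u,v)$ be the number of these families that contain a probe at $i$. This number does not depend on $x_i$ or $y_i$. Call $i$ *wide* if $x_i=\min V_{a,i}$ and $y_i=\max V_{b,i}$.

Let the arc be good. Since $\mathrm{hi}_{a,i}>\mathrm{lo}_{b,i}+\delta$, every probe lies in some $S_j$. Next, consider probes $(i,W)$ and $(i',W')$ with $i\ne i'$ such that

$$(i'\in W\text{ or } i'\text{ is wide})\quad\text{and}\quad(i\in W'\text{ or } i\text{ is wide}). \tag{8}$$

Then the vector of $u[i,W]$ is at most that of $v[i',W']$:

- in coordinate $i$, because $\mathrm{hi}_{a,i}\le\beta_i\le\max V_{b,i}$;
- in coordinate $i'$, because $\min V_{a,i'}\le\alpha_{i'}\le\mathrm{lo}_{b,i'}$;
- elsewhere, because $x\le y$ and the modifications only decrease $x$ and increase $y$.

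Symmetrically, the vector of $u[i',W']$ is at most that of $v[i,W]$. As the arc is good, the labels respect both inequalities. If both probes were in one family, we would obtain a cyclic chain of inequalities as in (3). So no family contains two probes that satisfy (8).

This has two consequences for a good arc. The families form a probe cover, and each family contains probes at no more than one wide index. Together with Theorem 1(i), we obtain

$$\sum_{i}n_i\ge(k-r)(w+1)\qquad\text{and}\qquad\sum_{i\text{ wide}}n_i\le r. \tag{9}$$

For an arbitrary arc, the second sum is at most $kr$.

Finally, fix $i$, and map each arc to the arc obtained by making $i$ wide. By the closure property from Step 1, the image again lies in $C_0\times C_1$. The map preserves $n_i$. By (4), the preimage of an arc has at most $\sigma^{-2}$ times the probability of that arc. Therefore

$$\mathbb E[n_i]\le\sigma^{-2}\,\mathbb E\big[n_i\cdot\mathbf 1_{i\text{ wide}}\big].$$

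Summing over $i$ and using (7), (9), and $k\ge2$ gives

$$\tfrac12(k-r)(w+1)\le\mathbb E\Big[\sum_in_i\Big]\le\sigma^{-2}\Big(r+\frac{kr}{k}\Big)=2\sigma^{-2}r.$$

Thus $k-r<4k/(\sigma^2w)$, which contradicts the definition of $r$. □

## Appendix B Proof of the Subsampling Lemma

We keep the notation $\Omega$, $\mu$, and $X$ from Appendix A. Let $B_0,B_1\subseteq\Omega$ be fixed sets of states such that no solution has states in both. Let $\Gamma$ be a finite label set, and let

$$\mathrm{err}(u,g;v,g')\in\{0,1\}\qquad(u\in B_0,\ v\in B_1,\ g,g'\in\Gamma)$$

be any fixed function. For measures $\lambda_0$ on $B_0$ and $\lambda_1$ on $B_1$, define

$$\mathrm{val}(\lambda_0,\lambda_1)=\min_{\varphi,\psi}\ \sum_{u\in B_0}\sum_{v\in B_1}\lambda_0(u)\lambda_1(v)\,\mathrm{err}(u,\varphi(u);v,\psi(v)),$$

where $\varphi$ and $\psi$ range over all labelings of $B_0$ and $B_1$. As an argument of $\mathrm{val}$, the symbol $X$ stands for the counting measure on the realized states of the respective side. Fix $L\ge2$ with $(|\Omega|+1)|\Gamma|\le e^L$. In particular, $L\ge\ln m$.

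LEMMA 1: *Let $N\ge1$ and $N\ge\mu(B_0)+\mu(B_1)$. With probability at least $1-3e^{-L}$,*

$$|X\cap(B_0\cup B_1)|\le3LN\qquad\text{and}\qquad\mathrm{val}(\mu,\mu)\le256\,\mathrm{val}(X,X)+3200\,L^4N.$$

PROOF: By (5), the first inequality fails with probability at most $e^{-L}$.

Condition on $X\cap B_1$, which is independent of $X\cap B_0$. Whenever $|X\cap B_1|\le3LN$, Lemma 2 below applies to its counting measure with $M=\min\{m,3LN\}$. It gives

$$\mathrm{val}(\mu,X)\le16\,\mathrm{val}(X,X)+193\,L^4N.$$

Apply Lemma 2 once more with the sides exchanged, now to the measure $\mu$ on $B_0$ and with $M=\min\{m,N\}$. This gives

$$\mathrm{val}(\mu,\mu)\le16\,\mathrm{val}(\mu,X)+65\,L^3N.$$

Each application fails with probability at most $e^{-L}$. Combining the two inequalities proves the lemma. □

LEMMA 2: *Let $\lambda$ be a fixed measure on $B_1$ of total mass at most $M$, where $1\le M\le m$. With probability at least $1-e^{-L}$,*

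$$\mathrm{val}(\mu,\lambda)\le16\,\mathrm{val}(X,\lambda)+\mu(B_0)+64\,L^3M.$$

PROOF: By adding a dummy state that is never in error, we may assume that $\lambda$ has mass exactly $M$. For a labeling $\psi$ of $B_1$, put

$$c_\psi(u,g)=\sum_v\lambda(v)\,\mathrm{err}(u,g;v,\psi(v)),\qquad c_\psi(u)=\min_{g\in\Gamma}c_\psi(u,g).$$

Then $\mathrm{val}(\lambda_0,\lambda)=\min_\psi\sum_u\lambda_0(u)c_\psi(u)$ for every $\lambda_0$. The idea is to approximate the level sets of all functions $c_\psi$ by a small family of sets.

Let $t$ range over the powers of two with $1\le t\le M$. There are at most $2L$ of them. For each $t$, put $s=\lceil13LM/t\rceil\le14LM/t$ and $\theta=st/M\ge13L$. A sequence of $s$ labeled states from the second side determines the set

$$Z=\{u\in B_0:\text{for every } g\in\Gamma,\ (u,g)\text{ is in error with more than }\theta/2\text{ terms of the sequence}\}.$$

Let $\mathcal Z_t$ be the family of all these sets. It does not depend on $X$, and $|\mathcal Z_t|\le e^{Ls}$.

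We claim that for every $\psi$, some $Z\in\mathcal Z_t$ satisfies

$$\{u:c_\psi(u)\ge t\}\subseteq Z\subseteq\{u:c_\psi(u)\ge t/4\}. \tag{10}$$

To see this, draw $s$ states independently from $\lambda/M$ and label them by $\psi$. The number of terms in error with $(u,g)$ is binomial with mean $\theta\,c_\psi(u,g)/t$. By the Chernoff bounds:

- if $c_\psi(u,g)\ge t$, this number is at most $\theta/2$ with probability at most $e^{-\theta/8}$;
- if $c_\psi(u,g)<t/4$, it exceeds $\theta/2$ with probability at most $e^{-\theta/12}$.

There are at most $e^L$ pairs $(u,g)$, and $\theta\ge13L$. So some sequence avoids all these events, and its set $Z$ satisfies (10).

Now apply the second inequality of (5) with $y=Ls+2L\le16L^2M/t$ to every $t$ and every $Z\in\mathcal Z_t$. Except with probability $2Le^{-2L}\le e^{-L}$, all of these sets satisfy

$$\mu(Z)\le2|X\cap Z|+32L^2M/t.$$

Every number $c\in[0,M]$ satisfies $c\le1+\sum_{t\le c}t$ and $\sum_{t\le4c}t\le8c$. With (10), we conclude that for all $\psi$ simultaneously,

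$$
\begin{aligned}
\sum_{u\in B_0}\mu(u)c_\psi(u)&\le\mu(B_0)+\sum_t t\,\mu(\{u:c_\psi(u)\ge t\})\\
&\le\mu(B_0)+\sum_t\Big(2t\,\big|\{u\in X\cap B_0:c_\psi(u)\ge t/4\}\big|+32L^2M\Big)\\
&\le\mu(B_0)+16\sum_{u\in X\cap B_0}c_\psi(u)+64L^3M.
\end{aligned}
$$

Minimizing over $\psi$ completes the proof. □
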